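# Belief Shaping at Any Horizon with an Imperfect Theory of Mind

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that shapes what others believe about its hidden role relies on a model of what they can see, and this model is never exact. The error bounds for Differentiable Belief-based Opponent Shaping (D-BOS) grow with the horizon $k$, which suggests that a Theory-of-Mind error $\varepsilon$ must eventually defeat the agent. We determine when this happens. For any number of Bayesian observers, the return lost to the error vanishes with $\varepsilon$, uniformly in $k$ and for every task, if and only if the error cannot raise the rank of an observer's observation matrix. Almost every observation model meets this condition. When no observer is less noisy than another, we identify the optimal long-run return and show that the agent can secure it up to $O(\sqrt\varepsilon)$. If the signals are also independent and fully supported, and the agent gets no feedback, the worst-case loss has order $\min\{\varepsilon\sqrt k,\sqrt\varepsilon\}$ when the rank is stable and $\min\{\varepsilon\sqrt k,1\}$ when it is not. These rates are optimal over all policies, up to a logarithmic factor in one narrow range of $k$.

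## 1 Introduction

People who hide or reveal something about themselves have only a rough idea of what their audience notices. A player in a hidden-role game is in the same position. It wants allies to learn its role and adversaries to stay unsure, it must pursue its task while they watch, and its picture of what they see is slightly wrong. An overlooked tell of size $\varepsilon$ becomes visible after about $\varepsilon^{-2}$ rounds. One would therefore expect any imperfect Theory of Mind (ToM) to fail in a long enough game.

Sane, Sivachandran and Paleja [1] quantify this concern for D-BOS, which optimizes the value of the observers' beliefs after $k$ Bayesian updates. A per-step log-likelihood error $\varepsilon$ leads to a belief-error bound of order $k\varepsilon$ and a gradient-error bound of order $k^2\varepsilon$. They interpret this as a tradeoff between horizon and ToM accuracy. Their results are upper bounds for a given policy, so two questions remain. Does the tradeoff bind the *best* policy? And how much can one agent achieve when several observers watch the same actions from different perspectives?

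We show that the loss from ToM error usually stops growing with the horizon. The agent draws one small random perturbation of its action frequencies and keeps it for the rest of the game. An observer can then measure its signal frequencies to any precision, yet cannot separate the effect of the role from that of the perturbation. This fails only when the error lets an observer measure a new direction of the agent's behavior, and then there is a task on which every policy fails.

The paper makes three contributions.

- **An exact criterion.** The cost of ToM error vanishes uniformly in the horizon if and only if the observation ranks are locally constant (Theorem 1). This allows any number of observers, correlated signals and feedback to the agent. Sufficiency extends to Markov games with a public state (Corollary 1).
- **The value of multi-observer shaping.** A static linear program gives the optimal long-run return when no observer is less noisy than another. Without feedback, this condition is also necessary (Theorem 2).
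- **Sharp rates.** We prove the two rates in the abstract, with lower bounds against all history-dependent policies (Theorem 3).

## 2 Related Work

Our results draw on belief-based shaping, on information design, and on the theory of covert behavior.

**Opponent Shaping and Belief Manipulation.** LOLA [2] influences an opponent through its learning step, and BBM [3] rewards actions that mislead a Bayesian observer. D-BOS [1] lets the task decide which beliefs are desirable and tracks one belief per observer. We adopt its endpoint objective and study the best return that can be guaranteed under model error.

**Information Design.** For one observer with known monitoring, long-run values are described by concavification [4, 5], and Le Treust and Tomala [6] treat a channel of limited capacity. Doval and Smolin [7] introduce calibrated mechanisms, in which each participant learns the distribution of its own outcomes. Our static program uses the same idea. Their repeated-game foundation concerns one participant, whereas we must address several observers through shared actions.

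Babichenko et al. [8] use secret sharing to persuade receivers who each see a subset of noiseless channels, and credit a similar result to Galperti and Perego. The messaging step of Theorem 2 carries that argument to noisy observers. It uses the less-noisy order [9], wiretap codes [10] and the polarization technique of Sahai and Vadhan [11].

**Concealment under Model Error.** The $\varepsilon\sqrt k$ scale is the square root law of imperfect steganography [12]. Such laws change when the *detector* is uncertain [13]. Sobers et al. [14] create this uncertainty with a jammer of random power. Takbiri et al. [15] protect arbitrarily long traces with a noise level drawn once per user. Our perturbation is an instance of their device. Our additions are the necessary and sufficient condition, the comparison with the optimal policy for an arbitrary task, and the matching rates.

## 3 Preliminaries

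A role $z$ is drawn from a prior $p$ on a finite set $\mathcal Z$ and stays fixed. In round $t$ the agent chooses an action $a_t$ from a set $\mathcal A$ of size $d$. An *observation model* $W$ then draws signals $(y_t^0,y_t^1,\dots,y_t^m)\sim W(\cdot\mid a_t)$ from finite sets $\mathcal Y_0,\dots,\mathcal Y_m$.

- **Agent.** It knows $z$, its past actions and its feedback $y^0$. A policy $\pi$ is any randomized rule based on these. There is *no feedback* if $\mathcal Y_0$ is a singleton.
- **Observers.** Observer $j\ge1$ sees only $y^j$. It knows the policy and the true model, but not the agent's random draws. Its belief is $b_t^j=\Pr(z\in\cdot\mid y^j_{1:t})$, and we write $B_t=(b_t^1,\dots,b_t^m)$.

These beliefs follow the softmax-Bayes recursion of [1] with the exact log-likelihoods $\log\Pr(y_t^j\mid y^j_{1:t-1},z)$.

Let $W_j$ be the $|\mathcal Y_j|\times d$ matrix with entries $\Pr(y^j\mid a)$. A mixed action $x\in\Delta(\mathcal A)$ gives observer $j$ the signal law $W_jx$. An action may be a whole contingent plan for one round of a finite partially observable game. In that case $W_j$ records what $j$ sees of the agent's observations and moves, so it plays the part of the second-order proxy in [1].

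Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathrm{TV}$ is total variation distance, and $s_{\min}(M)$ is the smallest nonzero singular value of $M$. Positive constants $C,c,\varepsilon_0$ depend only on $W$ and $|\mathcal Z|$.

### 3.1 Tasks and the Price of ToM Error

A *task* consists of $\mathcal Z$, $p$ and a reward $u(z,a,B)\in[-1,1]$ satisfying
$$|u(z,a,B)-u(z,a,\tilde B)|\le\sum_j\|b^j-\tilde b^j\|_1 .$$
We extend $u$ linearly to mixed actions. With $\bar x_k$ the empirical distribution of $a_1,\dots,a_k$, the return and its optimum are
$$J_k(\pi,W)=\mathbb E\,u(z,\bar x_k,B_k),\qquad V_k(W)=\sup_\pi J_k(\pi,W).$$
This includes an average task reward plus a value for the endpoint beliefs.

The agent's ToM is $W$. The true model lies in a class $\mathcal W\ni W$, within distance $\varepsilon$ of $W$, where
$$\mathrm{dist}(W,W')=\max_a\mathrm{TV}\big(W(\cdot\mid a),W'(\cdot\mid a)\big).$$

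**Definition 1 (Price of ToM error).**
$$\Gamma_k(\varepsilon)=V_k(W)-\sup_\pi\ \inf_{W'\in\mathcal W:\ \mathrm{dist}(W,W')\le\varepsilon}J_k(\pi,W').$$

### 3.2 Comparing Observers

Observer $i$ is *less noisy* than $j$ if $I(U;y^i)\ge I(U;y^j)$ for every finite Markov chain $U\to a\to(y^i,y^j)$ whose last step is $W$ [9]. We call the observers *unranked* if every $W_j$ has rank at least two and no observer is less noisy than another.

## 4 Method

### 4.1 Freezing Beliefs

Given a policy $\pi$ for $n$ rounds and $\sigma\in(0,1]$, define $\pi^\sigma$ as follows.

1. Follow $\pi$ for $n$ rounds.
2. Draw $\xi$ uniformly from $\Delta(\mathcal A)$, once.
3. Draw every later action independently from $(1-\sigma)\bar x_n+\sigma\xi$.

Steps 2 and 3 use no information about the observers.

**Proposition 1 (Beliefs can be frozen).** Under every model $W$, for all $k\ge n$ and all $j$,
$$\mathbb E\|b_k^j-b_n^j\|_1\le\delta_j:=\frac{2d^{3/2}}{\sigma\,s_{\min}(W_j)\sqrt n},\qquad J_k(\pi^\sigma,W)\ge J_n(\pi,W)-2\sigma-\sum_j\delta_j .$$

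Appendix A.2 contains the proof. The agent can thus keep earning nearly the same reward forever while the beliefs stay close to where it left them.

### 4.2 Calibrated Plans

An agent that keeps playing $x$ cannot stop observer $j$ from learning $W_jx$. The next definition imposes this constraint and no other.

**Definition 2 (Calibrated plan).** A calibrated plan is a joint law of $(z,x,B)$ on $\mathcal Z\times\Delta(\mathcal A)\times\Delta(\mathcal Z)^m$ such that $z\sim p$ and
$$\Pr(z\in\cdot\mid b^j,W_jx)=b^j\quad\text{for every }j.$$
Let $V^*$ be the supremum of $\mathbb E\,u(z,x,B)$ over calibrated plans.

The constraints say that $\mathbb E[(e_z-b^j)f(b^j,W_jx)]=0$ for all bounded measurable $f$, where $e_z$ is the point mass at $z$. So $V^*$ is the value of a linear program over measures that does not involve $k$. For $m=1$ it is the concavification of the non-revealing value, as in [4].

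To carry out a plan, the agent samples $(x,B)$ given its role. It spends a few rounds sending each observer $j$ a private description of $(b^j,W_jx)$, encoded in its actions. It then plays $(1-\sigma)x+\sigma\xi$.

## 5 Theoretical Analysis: The Price of ToM Error

### 5.1 When the Error Accumulates

**Theorem 1 (Rank criterion).** For any class $\mathcal W$ and any $W\in\mathcal W$, the following are equivalent.

1. For every task, $\sup_k\Gamma_k(\varepsilon)\to0$ as $\varepsilon\to0$.
2. Every $W'\in\mathcal W$ close enough to $W$ has $\operatorname{rank}W'_j=\operatorname{rank}W_j$ for all $j$.

If condition 2 fails, there are a two-role task and a constant $c_0>0$ such that $\liminf_k\Gamma_k(\varepsilon)\ge c_0$ for every $\varepsilon>0$.

Appendix A.3 contains the proof. When $\mathcal W$ is the class of all models, condition 2 says that each $W_j$ has full rank $\min\{|\mathcal Y_j|,d\}$. This holds for almost every $W$.

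The positive direction also covers games with a state, in which rewards depend on the current beliefs.

**Corollary 1 (Markov games).** Let $\omega_t$ be a finite public state. Let $W(\cdot\mid\omega,a)$ generate the next state together with the signals, with all state transition probabilities positive. Take the return to be $\mathbb E\frac1k\sum_tu(z,\omega_t,a_t,B_t)$, and let dist maximize over $(\omega,a)$. Write $W_{j,\omega}$ for the matrix giving the law of the next state and $y^j$ from the action. If every $W_{j,\omega}$ has constant rank on $\mathcal W$ near $W$, then $\sup_k\Gamma_k(\varepsilon)\to0$.

Appendix A.4 contains the proof.

### 5.2 The Long-Run Value

Say that $W$ has *independent signals* if there is no feedback and $y^1,\dots,y^m$ are independent given the action. Put $\rho_k=k^{-1/2}$ if $m=1$, and $\rho_k=\sqrt{\log(2k)/k}$ otherwise.

**Theorem 2 (Value of multi-observer shaping).**

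(i) For every $W$ and every task, $V_k(W)\le V^*+Ck^{-1/4}$. With independent signals, $V_k(W)\le V^*+C\rho_k$.

(ii) Suppose the observers are unranked. For every task, every $k$ and every $\varepsilon\in[0,\varepsilon_0]$, there is one policy $\pi$ such that
$$J_k(\pi,W')\ge V^*-C\sqrt{\varepsilon+1/k}$$
for all $W'$ within $\varepsilon$ of $W$ that have the same ranks. In particular, $V_k(W)\to V^*$.

(iii) If there is no feedback and the observers are not unranked, then $\lim_kV_k(W)<V^*$ for some task.

Appendix A.5 contains the proof.

### 5.3 Sharp Rates

**Theorem 3 (Horizon versus accuracy).** Let $W$ have independent signals, unranked observers and matrices $W_j$ with positive entries. Let $k\ge1$ and $\varepsilon\le\varepsilon_0$.

(a) Let $\mathcal W$ be all models with the same ranks as $W$. Every task satisfies
$$\Gamma_k(\varepsilon)\le C\min\{\varepsilon\sqrt k,\ \sqrt\varepsilon+\rho_k\}.$$
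If $\operatorname{rank}W_j<d$ for some $j$, then a fixed two-role task satisfies
$$\Gamma_k(\varepsilon)\ge c\min\{\varepsilon\sqrt k,\ \sqrt\varepsilon\}.$$

(b) Let $\mathcal W$ be all models, and suppose some $W_j$ does not have full rank. Every task satisfies $\Gamma_k(\varepsilon)\le C\min\{\varepsilon\sqrt k,1\}$, and a fixed two-role task satisfies $\Gamma_k(\varepsilon)\ge c\min\{\varepsilon\sqrt k,1\}$.

Appendix A.6 contains the proof. The bounds in (a) match up to constants, except when $m\ge2$ and $\varepsilon^{-1}<k<\varepsilon^{-1}\log(1/\varepsilon)$. In that range their ratio is $O(\log^{1/4}(1/\varepsilon))$.

### 5.4 Implications

**The loss saturates early.** With stable rank, the loss stops growing near $k=1/\varepsilon$. This is long before the $\varepsilon^{-2}$ rounds needed to detect a tell of size $\varepsilon$.

**The $\sqrt\varepsilon$ rate is generic.** Suppose the signals are independent and $2\le|\mathcal Y_j|<d$ for all $j$. Almost every choice of matrices has positive entries and full ranks, with no row space containing another. For $i\ne j$, some two mixed actions then look identical to $i$ and different to $j$, so the observers are unranked. Theorem 3(a) therefore applies, and it covers all small errors.

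**Memoryless policies do not suffice.** On the hard task of Theorem 3(a), every policy with i.i.d. actions given the role loses a constant once $k\ge C\varepsilon^{-2}$. An agent that was told which of the two hard models is true would lose only $O(\varepsilon)$. Appendix A.6 proves both facts.

**Allies and adversaries.** The value $V^*$ depends on $W$ only through the null spaces of the $W_j$. For unranked observers, noise levels have no effect on the long-run value. The agent can then reveal its role to any set of allies at vanishing cost, without telling the adversaries more.

## 6 A Worked Example

There are two equally likely roles, one observer with a binary signal, and four actions $a_0,a_1,L,H$. The agent believes that these produce signal 1 with probabilities $\frac12,\frac12,\frac14,\frac34$. Each true probability may differ by $\varepsilon\le\frac1{12}$. Role $z$ wants to play $a_z$ and stay hidden:
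$$u=-\tfrac12\mathbf 1[a\ne a_z]-\tfrac12|b(0)-b(1)|.$$
The expectation of $|b(0)-b(1)|$ is the total variation distance between the two roles' signal sequences.

**Stable rank.** Always playing $a_z$ is optimal under the agent's ToM, but its worst-case loss tends to $\frac12$ as $k\to\infty$.

Instead, draw $\zeta$ uniformly from $[0,1]$ once. Then play $a_z,H,L$ with probabilities $1-\sigma,\ \sigma\zeta,\ \sigma(1-\zeta)$. Under either role, the signal probability is uniform on an interval of the same length, at least $\sigma/3$. The two intervals are offset by at most $2\varepsilon$. The loss is therefore at most $\frac12(\sigma+6\varepsilon/\sigma)$ at every horizon. Taking $\sigma=\sqrt{6\varepsilon}$ makes this $\sqrt{6\varepsilon}$.

**Unstable rank.** Give the observer a second bit, which the agent believes to be an independent fair coin. The observation matrix is now $4\times4$ of rank two. An error can bias the new bit under $a_0$, and the agent has no cheap action that imitates this bias. The proof of Theorem 3(b) shows that every policy loses a constant once $k\ge\varepsilon^{-2}$.

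## 7 Discussion and Limitations

Our results concern the best achievable return. They do not contradict the per-policy bounds of [1], and they do not show that gradient training finds the policies constructed here. We ran no experiments.

**Modeling assumptions.** The agent commits to a policy, and the observers are exact Bayesians whose responses enter only through the reward. The role is the only hidden feature of the environment that persists across rounds. The constants deteriorate as a nonzero singular value approaches zero, or as two observers become nearly comparable.

**Open problems.** For ranked observers Theorem 1 applies, but we have no formula for the value and no rate in $\varepsilon$. We also do not know whether the logarithm in $\rho_k$ is necessary.

**Broader impacts.** The results also bear on auditing. Watching for longer need not expose an agent that conceals its objective, even if its model of the auditor is imperfect. A weak measurement that the agent cannot cheaply influence can be worth more than any amount of further data from existing measurements.

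## 8 Conclusion

An imperfect Theory of Mind limits long-horizon belief shaping exactly when the error can raise the rank of what an observer measures. Otherwise one persistent random perturbation controls the loss at every horizon. For unranked observers, the best long-run return is the value of a static program, and the worst-case long-run price of an error $\varepsilon$ has order $\sqrt\varepsilon$.

## A Technical Appendices

### A.1 Auxiliary Lemmas

Write $b(O)$ for the posterior of $z$ given $O$. Say that $O$ is *$\delta$-uninformative given $S$* if there are a variable $T$ that determines $(z,S)$ and a Markov kernel $\kappa$ with
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(O\mid T),\kappa(\cdot\mid S)\big)\le\delta .$$

**Lemma 1 (Posterior stability).**

(a) If two laws $P,P'$ of $(z,O)$ have posteriors $b,b'$, then $\mathbb E_P\|b(O)-b'(O)\|_1\le4\,\mathrm{TV}(P,P')$.

(b) If $O$ is $\delta$-uninformative given $S$, then $\mathbb E\|b(S,O)-b(S)\|_1\le4\delta$.

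(c) If in addition $S$ can be decoded from $O$ with error probability at most $\delta$, then $\mathbb E\|b(O)-b(S)\|_1\le8\delta$.

*Proof.* For (a), take densities. Then
$$P(o)\,|P(z\mid o)-P'(z\mid o)|\le|P(z,o)-P'(z,o)|+P'(z\mid o)\,|P'(o)-P(o)|.$$
Sum over $z$ and integrate over $o$.

For (b), compare the law of $(z,S,O)$ with the law in which $O$ is drawn from $\kappa(\cdot\mid S)$. They are within $\delta$, and the posterior under the second is $b(S)$. Apply (a).

For (c), let $\hat b$ be the function $b(S)$ evaluated at the decoded value. Then $\mathbb E\|\hat b-b(S)\|_1\le2\delta$. Since $b(O)=\mathbb E[b(S,O)\mid O]$, Jensen's inequality gives $\mathbb E\|b(O)-\hat b\|_1\le\mathbb E\|b(S,O)-\hat b\|_1\le6\delta$. ∎

Let $P_{\pi,W}$ be the law of a $k$-round play. Part (a) and a round-by-round coupling give
$$|J_k(\pi,W)-J_k(\pi,W')|\le(2+4m)\,\mathrm{TV}(P_{\pi,W},P_{\pi,W'})\le(2+4m)\,k\,\mathrm{dist}(W,W').\tag{1}$$

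Let $\hat y_n^j$ be the empirical distribution of $y^j_{1:n}$. The vectors $e_{y_t^j}-W_je_{a_t}$ are martingale differences with second moment at most one. Hence, for every policy,
$$\mathbb E\big[\|\hat y_n^j-W_j\bar x_n\|\ \big|\ z\big]\le n^{-1/2}.\tag{2}$$

Singular values are Lipschitz functions of a matrix. So if $W'$ is within $\varepsilon_0$ of $W$ and has the same ranks, then
$$s_{\min}(W_j')\ge s_{\min}(W_j)/2.\tag{3}$$
The positive results use the rank condition only through (3).

**Lemma 2 (Masking).** Let $M$ be a column-stochastic matrix with $d$ columns, let $x,v\in\Delta(\mathcal A)$, and let $\xi$ be uniform on $\Delta(\mathcal A)$. The laws of $M((1-\sigma)x+\sigma\xi)$ and $M((1-\sigma)v+\sigma\xi)$ are within total variation distance
$$\frac{d^{3/2}\,\|M(x-v)\|}{2\sigma\,s_{\min}(M)}.$$

*Proof.* Let $w$ be the orthogonal projection of $x-v$ onto the row space of $M$. Then $Mw=M(x-v)$ and $\|w\|\le\|M(x-v)\|/s_{\min}(M)$. The row space contains $\mathbf 1$, so $\mathbf 1^\top w=\mathbf 1^\top(x-v)=0$. With $g=(1-\sigma)w/\sigma$,
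$$M((1-\sigma)x+\sigma\xi)=M((1-\sigma)v+\sigma(\xi+g)).$$
It remains to compare $\xi+g$ with $\xi$. Their supports meet in the points of the simplex that dominate the positive part of $g$. This set has relative volume $(1-\|g\|_1/2)_+^{d-1}$. The distance is therefore at most $d\|g\|_1/2\le d^{3/2}\|w\|/(2\sigma)$. ∎

We also use **Hoffman's bound** [16]: for each matrix $A$ there is $C$ such that the distance from any $x$ to any nonempty polyhedron $\{x':Ax'\le r\}$ is at most $C\|(Ax-r)_+\|$.

### A.2 Proof of Proposition 1: Beliefs can be frozen

Fix $j$. Choose $v\in\Delta(\mathcal A)$, as a function of $y^j_{1:n}$, so that $W_jv$ is the Euclidean projection of $\hat y_n^j$ onto the convex set $W_j\Delta(\mathcal A)$. This set contains $W_j\bar x_n$, and projection is a contraction. By (2),
$$\mathbb E\|W_j(\bar x_n-v)\|\le n^{-1/2}.\tag{4}$$

Let $T$ consist of $z$ and the first $n$ rounds. Given $T$ and $\xi$, the later signals of $j$ are i.i.d. with law $W_j((1-\sigma)\bar x_n+\sigma\xi)$. Let $\kappa$ generate them in the same way, with $v$ in place of $\bar x_n$. By Lemma 2 and (4), $y^j_{n+1:k}$ is $(\delta_j/4)$-uninformative given $y^j_{1:n}$. Lemma 1(b) gives the first claim.

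Replacing $B_k$ by $B_n$ in the return now costs at most $\sum_j\delta_j$. Also $\|\mathbb E[\bar x_k\mid T]-\bar x_n\|_1\le2\sigma$, and $u$ is linear in the mixed action. This gives the second claim. ∎

### A.3 Proof of Theorem 1: Rank criterion

**Condition 2 implies condition 1.** Let $\pi$ be an $n$-round policy and set $\sigma=n^{-1/4}$. Apply Proposition 1 under $W'$, followed by (3) and (1). For all $k\ge n$ and all $W'$ within $\varepsilon\le\varepsilon_0$ of $W$ with the same ranks,
$$J_k(\pi^\sigma,W')\ge J_n(\pi,W)-C(n^{-1/4}+n\varepsilon).\tag{5}$$
Taking $W'=W$ gives $\liminf_kV_k\ge V_n-Cn^{-1/4}$ for all $n$. So $V_k(W)$ converges, for every $W$.

Fix $\gamma>0$. Choose $n$ with $n^{-1/4}\le\gamma$ and $V_k\le V_n+\gamma$ for all $k\ge n$. For $k\ge n$ and small $\varepsilon$, (5) gives $\Gamma_k(\varepsilon)\le C(\gamma+n\varepsilon)$. For $k<n$, (1) gives $\Gamma_k(\varepsilon)\le Cn\varepsilon$. Let $\varepsilon\to0$ and then $\gamma\to0$.

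**A concealment task.** Fix $j$ with $\operatorname{rank}W_j<d$. Let $h\ne0$ be a null vector of $W_j$ with minimal support. Its entries sum to zero. After scaling, $h=x_0-x_1$ for mixed actions $x_0,x_1$ with disjoint supports $A_0,A_1$. Take two equally likely roles and the reward
$$u_h(z,a,B)=-\tfrac12\mathbf 1[a\notin A_z]-\tfrac12|b^j(0)-b^j(1)|.$$
Playing $x_z$ in every round shows that $V_k(W)=0$.

Write $\mathbb E_z$ for expectation given the role, and $P_z$ for the law of $y^j_{1:k}$ given the role. Since $\mathbb E|b_k^j(0)-b_k^j(1)|=\mathrm{TV}(P_0,P_1)$, a return of at least $-\delta$ under any model implies
$$\mathbb E_z\,\bar x_k(\mathcal A\setminus A_z)\le4\delta,\qquad\mathrm{TV}(P_0,P_1)\le2\delta.\tag{6}$$

By minimality, every null vector supported in $A_0\cup A_1$ is a multiple of $h$. Thus $(x_0,x_1)$ is the only pair in $\Delta(A_0)\times\Delta(A_1)$ with equal images under $W_j$. By Hoffman's bound, all mixed actions $x,x'$ satisfy
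$$\|x-x_0\|+\|x'-x_1\|\le C\big(x(\mathcal A\setminus A_0)+x'(\mathcal A\setminus A_1)+\|W_j(x-x')\|\big).\tag{7}$$

**Lemma 3.** Suppose $J_k(\pi,W')\ge-\delta$ on this task. Let $Q'$ be the orthogonal projection onto the row space of $W_j'$, and put
$$\alpha=\delta+\mathrm{dist}(W,W')+\frac1{s_{\min}(W_j')\sqrt k}.$$
Then $\mathbb E_0\|\bar x_k-x_0\|\le C\alpha$ and $\|Q'h\|\le C\alpha$, where $C$ does not depend on $W'$.

*Proof.* By (6), we can couple a play of role 0 with a play of role 1 so that $j$'s signal sequences agree with probability at least $1-2\delta$. Let $\bar x,\bar x'$ be the two action frequencies. When the sequences agree, $\|W_j'(\bar x-\bar x')\|$ is at most the sum of the two sampling errors in (2). Otherwise we use $\|\bar x-\bar x'\|\le\sqrt2$. Hence
$$\mathbb E\|Q'(\bar x-\bar x')\|\le3\delta+\frac2{s_{\min}(W_j')\sqrt k}\le3\alpha.$$
Since $W_j=W_j'Q'+(W_j-W_j')$, we get $\mathbb E\|W_j(\bar x-\bar x')\|\le C\alpha$. Now (6) and (7) give $\mathbb E[\|\bar x-x_0\|+\|\bar x'-x_1\|]\le C\alpha$. Combining this with the display bounds $\|Q'h\|$. ∎

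**Failure of condition 2.** Rank is lower semicontinuous. So there are $j$ and models $W^{(l)}\to W$ in $\mathcal W$ with $\operatorname{rank}W_j^{(l)}>\operatorname{rank}W_j$. Along a subsequence, the row-space projections $Q^{(l)}$ converge to a projection $Q$ of rank greater than $\operatorname{rank}W_j$.

By dimension, $Q$ does not vanish on the null space of $W_j$. That space is spanned by its vectors of minimal support, so one such vector $h$ has $Qh\ne0$.

Use the task $u_h$ and fix $\varepsilon>0$. For large $l$, the model $W^{(l)}$ is within $\varepsilon$ of $W$, and Lemma 3 gives
$$\liminf_k\Gamma_k(\varepsilon)\ge\|Q^{(l)}h\|/C-\mathrm{dist}(W,W^{(l)}).$$
Letting $l\to\infty$ gives the bound $c_0=\|Qh\|/C$. ∎

### A.4 Proof of Corollary 1: Markov games

Let $\bar V=\limsup_kV_k(W)$ and fix a large integer $L$. Choose a horizon $k_0\ge L^3$ and a policy with return at least $\bar V-1/L$. Cut the rounds into blocks of length $L$ and discard the remainder.

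Each belief is a martingale in the simplex, so its expected squared increments over the blocks sum to at most one. Replacing every $B_t$ by the beliefs at the end of its block therefore changes the return by at most $C\sqrt{L/k_0}\le C/L$. Hence some block $I$, ending at a round $n$, satisfies
$$\mathbb E\,\frac1L\sum_{t\in I}u(z,\omega_t,a_t,B_n)\ge\bar V-C/L .$$
As in (1), this quantity changes by at most $Cn\varepsilon$ under a model $W'\in\mathcal W$ within $\varepsilon$ of $W$.

Let $\nu(\omega)$ be the fraction of $I$ spent in state $\omega$. Let $\bar x_\omega$ and $\hat y_{j,\omega}$ be the empirical laws of the actions and of $j$'s observations in those rounds, chosen arbitrarily if there are none. Follow the policy through round $n$. Afterwards play $x_\omega=(1-\sigma)\bar x_\omega+\sigma\xi_\omega$ in state $\omega$, with independent uniform $\xi_\omega$ and $\sigma=L^{-1/4}$.

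For small $\varepsilon$, all transition probabilities of $W'$ exceed some $\mu>0$. Let $K$ be the transition matrix induced by $(\bar x_\omega)$ under $W'$. Apply the martingale argument for (2) to the counts of states, observations and transitions in $I$. It gives
$$\Pr\Big(\min_\omega\nu(\omega)<\frac\mu2\Big)\le\frac CL,\qquad\mathbb E\big[\nu(\omega)\|\hat y_{j,\omega}-W'_{j,\omega}\bar x_\omega\|\big]\le\frac1{\sqrt L},\qquad\mathbb E\|\nu K-\nu\|_1\le\frac C{\sqrt L}.$$

Use the first two bounds, (3) and Lemma 2 in each state, as in Appendix A.2. They show that the list $(W'_{j,\omega}x_\omega)_\omega$ is $CL^{-1/4}$-uninformative given $j$'s history through round $n$. This list and the current public state determine the law of $j$'s future observations. So $\mathbb E\|b_t^j-b_n^j\|_1\le CL^{-1/4}$ for all $t\ge n$.

The chain driven by $(x_\omega)$ is within $\sigma$ of $K$ and contracts total variation by a factor $1-\mu$. Given the first $n$ rounds and the $\xi_\omega$, the law of $\omega_{n+1+t}$ is thus within $C(\sigma+\|\nu K-\nu\|_1+(1-\mu)^t)$ of $\nu$. The return under $W'$ at any horizon $k\ge n$ is therefore at least
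$$\bar V-C(L^{-1/4}+n\varepsilon+n/k).$$

Choose $k_1\ge nL$ with $V_k\le\bar V+1/L$ for all $k\ge k_1$. The analogue of (1) handles $k<k_1$. So $\sup_k\Gamma_k(\varepsilon)\le C(L^{-1/4}+k_1\varepsilon)$. Let $\varepsilon\to0$ and then $L\to\infty$. ∎

### A.5 Proof of Theorem 2: Value of multi-observer shaping

#### A.5.1 Part (i): from policies to plans

Fix a policy, and let $x$ be any random mixed action defined jointly with the play. Put $\tilde b^j=b(y^j_{1:k},W_jx)$. By the tower property, $(z,x,\tilde B)$ is a calibrated plan. If each $W_jx$ is $\delta$-uninformative given $y^j_{1:k}$, then Lemma 1(b) gives
$$J_k(\pi,W)\le V^*+\mathbb E\|x-\bar x_k\|_1+4m\delta.\tag{8}$$

For general $W$, take $x=(1-\sigma)\bar x_k+\sigma\xi$ with $\sigma=k^{-1/4}$. Lemma 2 and (4) give $\delta\le Ck^{-1/4}$.

For $m=1$, take $v$ from (4) with $n=k$. Let $x$ be the mixed action closest to $\bar x_k$ that satisfies $W_1x=W_1v$. Then $\delta=0$, and Hoffman's bound gives $\mathbb E\|x-\bar x_k\|_1\le Ck^{-1/2}$.

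With several observers, no single $x$ need agree with all their estimates. The next lemma completes part (i). Its construction adds every observer's sampling error to $\bar x_k$. It then adds Gaussian noise, chosen so that each observer nearly knows the law of the part it has not seen.

**Lemma 4.** With independent signals, there is a random mixed action $x$ such that $\|x-\bar x_k\|_1\le C\sqrt{\log(2k)/k}$ and each $W_jx$ is $Ck^{-1/2}$-uninformative given $y^j_{1:k}$.

*Proof.* **Construction.** Let $H=\{w\in\mathbb R^d:\mathbf 1^\top w=0\}$ and $\tilde e_a=e_a-\mathbf 1/d$. Let $H_j$ be the intersection of $H$ with the row space of $W_j$, and let $\Pi_j$ be the orthogonal projection onto $H_j$. The row space is $\mathbb R\mathbf 1\oplus H_j$, so $W_jw=W_j\Pi_jw$ for $w\in H$.

Using the pseudoinverse, set $\phi_j(y)=\Pi_jW_j^+e_y$. Then $\mathbb E[\phi_j(y^j)\mid a]=\Pi_j\tilde e_a$. Define the errors $\eta_t^j=\phi_j(y_t^j)-\Pi_j\tilde e_{a_t}$. Given $a_t=a$, the error is centered with covariance
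$$\Sigma_j(a)=N_j(a)-\Pi_j\tilde e_a\tilde e_a^\top\Pi_j,\qquad N_j(a)=\mathbb E[\phi_j\phi_j^\top\mid a].$$

Write $\langle\cdot\rangle$ for the average over $t\le k$, and define on $H$
$$D=\Lambda I-\Big\langle\tilde e_{a_t}\tilde e_{a_t}^\top+\sum_i\Sigma_i(a_t)\Big\rangle .$$
Choose the constant $\Lambda$ so large that $D\succeq I$ always, and $\Lambda I-\phi_j(y)\phi_j(y)^\top\succeq I$ for all $j,y$. Given the play, draw $G\sim\mathcal N(0,D)$ in $H$ and set
$$X=\Big\langle\tilde e_{a_t}+\sum_i\eta_t^i\Big\rangle+k^{-1/2}G .$$

**What observer $j$ learns.** Condition on $T=(z,a_{1:k},y^j_{1:k})$. Then
$$\Pi_jX=\langle\phi_j(y_t^j)\rangle+k^{-1/2}R_j,\qquad R_j=\Pi_jG+k^{-1/2}\sum_{t\le k}\Pi_j\sum_{i\ne j}\eta_t^i .$$
Because the signals are independent, the $k$ summands of $R_j$ are centered and independent of each other and of $G$. Each has norm at most $Ck^{-1/2}$. By the choice of $D$, the covariance of $R_j$ on $H_j$ is $\Lambda I-\langle N_j(a_t)\rangle$.

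We apply Lindeberg's replacement argument. For a Borel set $E\subseteq H_j$, the function $w\mapsto\Pr(w+\Pi_jG\in E\mid T)$ has third derivatives bounded by $C$, since $\Pi_jG$ has covariance at least $I$. Replace the summands one at a time by Gaussians with the same covariance. By Taylor's formula, each replacement changes the probability of $E$ by at most $Ck^{-3/2}$. So the law of $R_j$ is within $Ck^{-1/2}$ of $\mathcal N(0,\Lambda I-\langle N_j(a_t)\rangle)$ in total variation.

Now let $\hat N_j=\langle\phi_j(y_t^j)\phi_j(y_t^j)^\top\rangle$. Then $\mathbb E\|\hat N_j-\langle N_j(a_t)\rangle\|\le Ck^{-1/2}$. By Pinsker's inequality, centered Gaussians with covariances $\Sigma,\Sigma'$ between $I$ and $\Lambda I$ are within $C\|\Sigma-\Sigma'\|$ in total variation. Thus the law of $\Pi_jX$ given $T$ is, on average, within $Ck^{-1/2}$ of
$$\mathcal N\big(\langle\phi_j(y_t^j)\rangle,\ (\Lambda I-\hat N_j)/k\big),$$
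which depends only on $y^j_{1:k}$.

**Returning to the simplex.** Given the actions, each coordinate of $X-\langle\tilde e_{a_t}\rangle$ is centered and sub-Gaussian with variance proxy $C/k$. Take $\sigma=C'\sqrt{\log(2k)/k}$ with $C'$ large. With probability at least $1-1/k$, all these coordinates are at most $\sigma/d$ in absolute value.

If $\sigma\ge1$, a constant $x$ proves the lemma. Otherwise put
$$x^\circ=\mathbf 1/d+(1-\sigma)X=(1-\sigma)\bar x_k+\sigma\mathbf 1/d+(1-\sigma)\big(X-\langle\tilde e_{a_t}\rangle\big).$$
On the event above, $x^\circ$ is a mixed action within $3\sigma$ of $\bar x_k$ in $\ell_1$. Let $x=x^\circ$ on this event and $x=\bar x_k$ off it. The vector $W_jx^\circ$ is a function of $\Pi_jX$, and it differs from $W_jx$ with probability at most $1/k$. ∎

#### A.5.2 Part (ii): from plans to policies

We use the following consequence of the theorem of Csiszár and Körner [10]. Suppose $i$ is not less noisy than $j$. Then for some $R>0$ there are randomized encodings of $\lfloor Rn\rfloor$ uniform bits into $\mathcal A^n$ such that $j$'s decoding error tends to zero and the mutual information between the message and $y^i_{1:n}$ is $o(n)$.

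**Lemma 5 (A robust secret bit).** Suppose $i$ is not less noisy than $j$. For $\delta\le\frac14$, one bit can be encoded in $C\log^3(1/\delta)$ rounds so that the following holds under every model within $\varepsilon_0$ of $W$. Observer $j$ decodes either value with error at most $\delta$, and $i$'s two signal laws are within $\delta$ in total variation.

*Proof.* The message bits above are independent, so one of them has mutual information $o(1)$ with $y^i_{1:n}$. Treat the other bits as private randomness. By Pinsker's inequality, we obtain a code of fixed length whose error and distance are at most $1/48$. By continuity, both are at most $1/24$ on a fixed neighborhood of $W$.

We amplify as in [11]. Suppose error and distance are at most $\alpha$. Split the bit into two random bits with that parity, and send each with the current code. Do this three times independently and decode by majority.

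The new error is at most $3(2\alpha)^2$. If $\nu_0,\nu_1$ are $i$'s laws under the current code, then its laws for one pair differ by $\frac12(\nu_0-\nu_1)^{\otimes2}$, which gives distance at most $\alpha^2$. The new distance is therefore at most $3\alpha^2$.

So one step replaces $12\alpha$ by $(12\alpha)^2$ and multiplies the length by six. Starting from $12\alpha=\frac12$, it suffices to take $\lceil\log_2\log_2(1/\delta)\rceil$ steps. The length bound follows from $\log_26<3$. ∎

**The policy.** Take a calibrated plan with value at least $V^*-1/k$. Partition $\Delta(\mathcal Z)$ and each $W_j\Delta(\mathcal A)$ into $k^{O(1)}$ cells of $\ell_1$-diameter at most $1/k$. Let $S_j$ name the cells containing $b^j$ and $W_jx$, using $O(\log k)$ bits. Calibration gives $b(S_j)=\mathbb E[b^j\mid S_j]$, so
$$\|b(S_j)-b^j\|_1\le1/k.\tag{9}$$

The agent samples $(x,B)$ given $z$ and sends the messages $S_j$. It splits each bit of $S_j$ into $m-1$ random shares with that parity, one for each $i\ne j$. It sends the share for $i$ by Lemma 5 with $\delta=k^{-2}$, so that $j$ can read it and $i$ cannot. Every share uses its own rounds and fresh randomness. If $m=1$, a repetition code suffices, because $W_1$ has two distinct columns.

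The messages take $O(\log^4k)$ rounds. The agent then plays $(1-\sigma)x+\sigma\xi$ with $\sigma=\sqrt{\varepsilon+1/k}$. By enlarging $C$, we may assume that the messages fit in the horizon and that $\sigma\le1$.

**The beliefs.** Fix a true model $W'$ as in the theorem and an observer $i$. Condition on $T=(z,x,B)$. The signals in the two phases are then independent.

In the first phase, consider a bit addressed to some $j\ne i$. Replace the signals from the share hidden from $i$ by those of an encoding of zero. This changes $i$'s signal law by at most $k^{-2}$. The other $m-2$ shares of that bit are independent and uniform, whatever $T$ is. After all these replacements, $i$'s signal law depends only on $S_i$.

For the second phase, choose a mixed action $v=v(S_i)$ such that $W_iv$ lies in the cell of $W_ix$. Then $\|W_i'(x-v)\|\le1/k+4\varepsilon$. By Lemma 2 and (3), replacing $x$ by $v$ changes $i$'s signal law by at most $C(\varepsilon+1/k)/\sigma=C\sigma$.

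So $y^i_{1:k}$ is $C\sigma$-uninformative given $S_i$. Moreover, $S_i$ can be decoded with error $O(k^{-2}\log k)$. Lemma 1(c) and (9) give $\mathbb E\|b_k^i-b^i\|_1\le C\sigma$.

Finally, $\|\mathbb E[\bar x_k\mid T]-x\|_1\le2\sigma+O(k^{-1}\log^4k)\le C\sigma$. Hence $J_k(\pi,W')\ge V^*-C\sigma$. ∎

#### A.5.3 Part (iii): necessity

Take two equally likely roles. If some $W_j$ has rank one, then $b_k^j=p$ under every policy. The reward $-\frac12\|b^j-e_z\|_1$ has $V_k=-\frac12$ and $V^*=0$.

Otherwise some $i$ is less noisy than some $j\ne i$. Let $R_t=(y^i_{1:t-1},y^j_{t+1:k})$. Without feedback, the round-$t$ signals have law $W(\cdot\mid a_t)$ given $(z,R_t,a_t)$. Hence $I(z;y_t^i\mid R_t)\ge I(z;y_t^j\mid R_t)$. Exchanging one round at a time gives
$$I(z;y^i_{1:k})\ge I(z;y^j_{1:k}).$$

Take the reward $-\frac14(\|b^j-e_z\|_1+\|b^i-p\|_1)$. A plan with constant $x$ attains $V^*=0$. If $V_k\to0$, then along near-optimal policies the left side above tends to $0$ and the right side tends to $\log2$. This is a contradiction. The limit of $V_k$ exists by Appendix A.3, so it is negative. ∎

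### A.6 Proof of Theorem 3: Horizon versus accuracy

#### A.6.1 Upper bounds

The model $W$ has full support, so $\mathrm{KL}(W'(\cdot\mid a)\,\|\,W(\cdot\mid a))\le C\varepsilon^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(P_{\pi,W},P_{\pi,W'})\le C\varepsilon\sqrt k$. By (1), $\Gamma_k(\varepsilon)\le C\varepsilon\sqrt k$.

The bound $\Gamma_k\le2$ is trivial. In case (a), parts (i) and (ii) of Theorem 2 also give $\Gamma_k(\varepsilon)\le C(\sqrt\varepsilon+\rho_k)$.

#### A.6.2 Lower bounds

Let $j$ be the observer named in the hypothesis, and write $M=W_j$. Use the task $u_h$ of Appendix A.3. Fix $a^\circ\in A_0$ and put $\theta=x_0(a^\circ)>0$.

**The perturbation.** Choose a statistic $f:\mathcal Y_j\to[-1,1]$ and a law $\nu$ on $\mathcal Y_j$ as follows.

- In case (a), $\operatorname{rank}M\ge2$, so some action $a'$ has $Me_{a'}\ne Me_{a^\circ}$. Let $\nu=Me_{a'}$. Let $f$ be the indicator of the signals that are more likely under $\nu$ than under $Me_{a^\circ}$.
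- In case (b), choose $f\ne0$ with $f^\top M=0$, scaled so that $\max f=\|f\|_\infty=1$. Let $\nu$ be the point mass at a maximizer of $f$.

In both cases we can couple $y\sim Me_{a^\circ}$ and $y'\sim\nu$ so that $f(y')\ge f(y)$ and $\beta:=\mathbb E[f(y')-f(y)]>0$.

For $\tau\in[0,\varepsilon]$, let $W^\tau$ replace column $a^\circ$ of $M$ by $(1-\tau)Me_{a^\circ}+\tau\nu$, leaving the other observers unchanged. This model is within $\tau$ of $W$. In case (a), $W_j^\tau=MK_\tau$, where
$$K_\tau=I+\tau(e_{a'}-e_{a^\circ})e_{a^\circ}^\top$$
has determinant $1-\tau>0$. So $W^\tau\in\mathcal W$ in both cases.

Suppose a policy earns at least $-\delta$ under both $W$ and $W^\varepsilon$. We may assume that $\delta$ is below a small constant $\delta_0$, since otherwise the lower bounds hold. There is no feedback, so the law of the role and actions does not depend on $\tau$.

**Step 1: the roles use $a^\circ$ differently.** Under $W$, we have $M(\mathbb E_0\bar x_k-\mathbb E_1\bar x_k)=\mathbb E_0\hat y_k^j-\mathbb E_1\hat y_k^j$. By (6), this vector has norm at most $4\delta$. Apply (7) to the two mean frequencies, and use (6) again:
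$$\mathbb E_0\,\bar x_k(a^\circ)\ge\theta-C\delta,\qquad\mathbb E_1\,\bar x_k(a^\circ)\le4\delta.\tag{10}$$

**Step 2: the statistic is concentrated.** Let $F=\frac1k\sum_tf(y_t^j)$ and $q=f^\top Mx_0$. Given the actions, under $W^\tau$, the variable $F$ has variance at most $1/k$ and mean within $2\tau$ of $f^\top M\bar x_k$.

In case (b), $f^\top M\bar x_k=q=0$. In case (a), Lemma 3 with $W'=W$ gives $\mathbb E_0|f^\top M\bar x_k-q|\le C(\delta+k^{-1/2})$. So under every $W^\tau$,
$$\mathbb E_0|F-q|\le C\lambda,\qquad\lambda=\begin{cases}\delta+k^{-1/2}+\varepsilon&\text{in case (a)},\\ k^{-1/2}+\varepsilon&\text{in case (b)}.\end{cases}\tag{11}$$

**Step 3: the perturbation moves the roles apart.** For a constant $L>2$, let $\psi$ clip its argument to $[q-L\lambda,\,q+L\lambda]$. Let $g_z(\tau)=\mathbb E_z\psi(F)$ under $W^\tau$.

Given the actions, the signals have a product law whose factors are affine in $\tau$. Write $F_{-t}=F-f(y_t^j)/k$, and let $(y,y')$ be an independent copy of the coupled pair. Differentiating gives
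$$g_z'(\tau)=\sum_{t\le k}\mathbb E_z\Big[\mathbf 1[a_t=a^\circ]\Big(\psi\big(F_{-t}+\tfrac{f(y')}k\big)-\psi\big(F_{-t}+\tfrac{f(y)}k\big)\Big)\Big].$$
Each difference lies between $0$ and $(f(y')-f(y))/k$. It equals the upper value when $|F-q|\le L\lambda-2/k$. Since $\lambda\ge1/k$, Markov's inequality together with (10) and (11) gives
$$g_0'(\tau)\ge\beta\Big(\theta-C\delta-\frac C{L-2}\Big),\qquad g_1'(\tau)\le4\beta\delta.$$
Choose $L$ large and $\delta_0$ small, so that $g_0'-g_1'\ge\beta\theta/2$ on $[0,\varepsilon]$.

**Step 4: concealment limits this movement.** The range of $\psi$ has length $2L\lambda$. By (6), $|g_0(\tau)-g_1(\tau)|\le4L\lambda\delta$ at $\tau=0$ and at $\tau=\varepsilon$. Integrating Step 3 gives $\beta\theta\varepsilon/2\le8L\lambda\delta$, that is,
$$\delta\lambda\ge c\varepsilon.$$

In case (a), one of $\delta^2$, $\delta k^{-1/2}$ and $\delta\varepsilon$ is at least $c\varepsilon/3$. So $\delta\ge c'\min\{\sqrt\varepsilon,\varepsilon\sqrt k\}$. In case (b), the same reasoning gives $\delta\ge c'\min\{\varepsilon\sqrt k,1\}$. Since $V_k(W)=0$, these are the claimed bounds on $\Gamma_k(\varepsilon)$. ∎

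#### A.6.3 The two comparisons in Section 5.4

**Memoryless policies.** Suppose the actions are i.i.d. given the role, and the policy earns at least $-\delta_0$ under both models of case (a). By (10), the two roles' probabilities of $a^\circ$ differ by at least $\theta/2$. Under one of $W$ and $W^\varepsilon$, the means of $F$ for the two roles then differ by at least $\beta\theta\varepsilon/4$.

Given the role, $F$ has variance at most $1/k$. Chebyshev's inequality gives $\mathrm{TV}(P_0,P_1)\ge\frac12$ once $k\ge C\varepsilon^{-2}$. So every such policy loses at least $\min\{\delta_0,\frac14\}$.

**An agent that knows the true model.** The vector $K_\varepsilon^{-1}h$ is a null vector of $W_j^\varepsilon$ within $O(\varepsilon)$ of $h$. Let the two roles play its normalized positive and negative parts. Under $W^\varepsilon$, this reveals nothing to $j$ and loses $O(\varepsilon)$.
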